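# Finite ambiguity in matrix sparse factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Prescribe the exact supports of two complex factors $X\in\mathbb C^{n\times r}$ and $Y\in\mathbb C^{r\times m}$, and count the factorizations $XY=Z$ up to scaling. We call the largest count, over all matrices $Z$, the *ambiguity* of the pair of supports. Ambiguity 1 is global fixed-support identifiability. This work asks which other finite values are possible. For $r\le 3$ there are none: either every factorization is unique, or some matrix has infinitely many. For $r=4$, the value 2 occurs. More generally, every positive integer $d$ occurs. When $n$ and $m$ are unrestricted, the smallest inner dimension $r$ at which it occurs is of order $\sqrt{\log d/\log\log d}$, for every $d\ge3$. In particular, the largest finite ambiguity grows like $r^{\Theta(r^2)}$.

# 1 Introduction

This work studies what lies between uniqueness and a continuum of solutions in matrix sparse factorization with fixed supports.

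## 1.1 Context and motivation

The report [1] calls a pair of supports *globally identifiable* if any two pairs of factors with exactly these supports, and with the same product, are equivalent. It exhibits two obstructions to this property [1, Propositions 4.1 and 4.4]. In both, a block of values is moved from one rank 1 contribution to another. The amount moved is a free parameter, so both obstructions give infinitely many factorizations of one matrix.

A milder failure is conceivable, in which the supports guarantee that every observed matrix determines a finite list of candidate factorizations. This possibility depends on the exact supports used in [1]. If zeros were allowed on the supports, a zero column in $X$ would leave the corresponding row of $Y$ free.

## 1.2 Objective

Let $\mu(\hat S)\in\{1,2,\dots,\infty\}$ be the largest number of inequivalent factorizations of a single matrix with the pair of supports $\hat S$.

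**Problem 1.** Can $\mu(\hat S)$ be finite and larger than 1? Which values $d$ occur, and what is the smallest inner dimension $\rho(d)$ of a pair of supports with $\mu(\hat S)=d$?

The difficulty is that supports give no control over the nonzero values. Finiteness has to survive every coincidence among them.

## 1.3 Related works

**Identifiability with fixed supports.** The closest works are [1] and its sequels [2, 3], which give conditions for uniqueness. To our knowledge, finite values $\mu>1$ have not been studied.

**Counting solutions.** Finitely many solutions arise in low-rank matrix completion [5] and in rigidity theory [6]. Those counts concern generic data, and do not exclude a continuum for special data. In rank 1 completion of higher-order tensors with nonzero entries, finite ambiguities come from roots of unity [7]. Remark 2.1 shows that such well-separated ambiguities cannot be the only ones for a pair of supports.

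**Borrowed tools.** Our construction uses four earlier ideas:

- masking entries by contributions with a single column [4, Lemma 2.3];
- computing sums over paths by linear algebra [8];
- lifting solutions of binomial systems to branches of a curve [9];
- decomposing a dense graph into large induced matchings [10].

## 1.4 Contributions

The first result locates the point where finite ambiguity appears.

**Theorem 1.1.** *If $r\le3$, then $\mu(\hat S)\in\{1,\infty\}$. There is a pair of supports with $n=r=m=4$ and $\mu(\hat S)=2$.*

The main result determines $\rho(d)$ up to a constant factor, for each individual $d$.

**Theorem 1.2.** *There are absolute constants $c,C>0$ such that, for every integer $d\ge3$,*
$$c\sqrt{\frac{\log d}{\log\log d}}\ \le\ \rho(d)\ \le\ C\sqrt{\frac{\log d}{\log\log d}}.$$
*The upper bound is achieved by supports with $m\le r$ and $n=O(r^2)$, for which the product of almost every pair of factors has exactly $d$ factorizations.*

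Adding an isolated $1\times1$ contribution does not change $\mu$. Hence, for some $c'>0$, every integer up to $r^{c'r^2}$ occurs in inner dimension $r$. No integer above $(2r)^{2r^2}$ does (Proposition 2.1).

## 1.5 Reading guidelines

Section 2 gives necessary conditions for finite ambiguity and the lower bound on $\rho(d)$. Section 3 treats small inner dimensions. Section 4 constructs supports with a prescribed ambiguity. Results marked (⋆) have a proof sketch in the main text and a full proof in Appendix A.

# 2 Necessary conditions of finite ambiguity

## 2.1 Framework

Write $[p]=\{1,\dots,p\}$. For a pair of supports $\hat S=(S_L,S_R)$, let $\Sigma_{\hat S}$ be the set of complex pairs $(X,Y)$ with $\operatorname{supp}X=S_L$ and $\operatorname{supp}Y=S_R$.

Let $I_k$ be the support of column $k$ of $S_L$, and $J_k$ the support of row $k$ of $S_R$. We assume throughout that these sets are nonempty. The $k$-th *contribution* $X_{\bullet k}Y_{k\bullet}$ has the rectangle $I_k\times J_k$ as its support. The *types* of row $i$ and of column $j$ are
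$$R_i=\{k: i\in I_k\},\qquad T_j=\{k:j\in J_k\}.$$

Two pairs in $\Sigma_{\hat S}$ are equivalent up to scaling if, and only if, they have the same contributions.

**Definition 2.1 (Ambiguity).** A *factorization* of $Z$ is the tuple of contributions of a pair $(X,Y)\in\Sigma_{\hat S}$ with $XY=Z$. The *ambiguity* $\mu(\hat S)$ is the supremum, over $Z\in\mathbb C^{n\times m}$, of the number of factorizations of $Z$.

Permutations need no separate treatment. If two rectangles coincide, the ambiguity is infinite with or without them. Otherwise no nontrivial permutation preserves the supports. So $\mu(\hat S)=1$ is exactly [1, Definition 4.1].

**Remark 2.1.** Suppose that $(X,Y)$ and $(X',Y')$ give distinct factorizations of one matrix. Then
$$(X'+\varepsilon X)\,Y=X'\,(Y+\varepsilon Y').$$
For small $\varepsilon\ne0$, both pairs in this identity lie in $\Sigma_{\hat S}$. Their contributions differ by $\varepsilon$ times the original differences, and both pairs tend to $(X',Y)\in\Sigma_{\hat S}$. Thus, whenever $\mu>1$, distinct factorizations can merge inside the model.

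## 2.2 Fixing one factor

The first condition is the one met in the study of right identifiability [1, Theorem A.1].

**Lemma 2.1.** *Suppose that $\mu(\hat S)<\infty$. The following assertions hold, as do their transposes.*

1. *For every $X$ with support $S_L$ and every $j$, the columns of $X$ indexed by $T_j$ are linearly independent.*
2. *Every nonempty subset of a column type meets some row type in exactly one element.*

*Proof.* If these columns were dependent, we could add small multiples of the dependence to column $j$ of $Y$ and get infinitely many factorizations. If a subset $T\subseteq T_j$ violated assertion 2, each row of $S_L$ would have zero or at least two entries in $T$. We could then choose $X$ so that its columns indexed by $T$ sum to zero. ∎

## 2.3 A bound that depends only on the inner dimension

We use Bézout's inequality in two forms [11]. The zero set in $\mathbb C^N$ of any family of polynomials of degree at most $\delta$ has at most $\delta^N$ irreducible components. If the family has $p$ members, it has at most $\delta^p$ components.

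**Proposition 2.1.** *If $\mu(\hat S)<\infty$, then $\mu(\hat S)\le(2r)^{2r^2}$. Under the same assumption, a matrix of rank $r$ has at most $2^{r^2}$ factorizations.*

*Proof.* Fix $Z$, and choose a pair $(X^\nu,Y^\nu)$ for each of its factorizations. By Lemma 2.1, for generic $P\in\mathbb C^{m\times r}$ and $Q\in\mathbb C^{r\times n}$, all the square matrices
$$(Y^\nu P)_{R_i,[|R_i|]}\quad\text{and}\quad (QX^\nu)_{[|T_j|],T_j}$$
are invertible. For $A,B\in\mathbb C^{r\times r}$, define matrices that vanish outside $S_L$ and $S_R$ by
$$X(B)_{i,R_i}=(ZP)_{i,[|R_i|]}\,\big(B_{R_i,[|R_i|]}\big)^{-1},\qquad
Y(A)_{T_j,j}=\big(A_{[|T_j|],T_j}\big)^{-1}(QZ)_{[|T_j|],j}.$$
Then $X(Y^\nu P)=X^\nu$ and $Y(QX^\nu)=Y^\nu$.

Multiply each equation $(X(B)Y(A))_{ij}=Z_{ij}$ by the two determinants in its denominators. This gives polynomial equations of degree at most $2r$ in $2r^2$ unknowns.

In each irreducible component of their zero set, consider the open subset where all the determinants are nonzero and the supports are exact. On this subset, the tuple of contributions is a regular map with finitely many values, so it is constant. Every factorization of $Z$ arises from some component. This proves the first bound.

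If $Z=XY$ has rank $r$, every other pair with this product is $(XG,HY)$ with $GH=I_r$. The support inclusions define a linear space of pairs $(G,H)$, on which $GH=I_r$ imposes $r^2$ equations of degree at most 2. The same argument gives the second bound. ∎

The inequality $\log d\le 2r^2\log(2r)$ gives the lower bound of Theorem 1.2.

# 3 Results for small inner dimension

**Example 3.1.** Consider the four rectangles
$$\{1,2\}\times\{1,2\},\quad \{1,3\}\times\{1,3\},\quad \{2,4\}\times\{2,3\},\quad \{1,2\}\times\{3,4\}.$$
Let $(C_1,\dots,C_4)$ be a factorization of $Z$, and set $t=(C_4)_{13}$. Entries of $Z$ covered by exactly one rectangle are nonzero. Completing $C_4$, then $C_2$ and $C_3$, expresses all the contributions in terms of $Z$ and $t$. The rank 1 condition on $C_1$ becomes
$$\Big(Z_{11}-\frac{Z_{31}}{Z_{33}}(Z_{13}-t)\Big)\Big(Z_{22}-\frac{Z_{42}}{Z_{43}}\Big(Z_{23}-\frac{Z_{24}}{Z_{14}}t\Big)\Big)=Z_{12}Z_{21}.$$
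The coefficient of $t^2$ never vanishes, so $\mu\le2$. Equality follows by taking $t=\pm1$ in
$$\begin{pmatrix}t&-t&0&1\\1&0&-t&1\\0&1&0&0\\0&0&1&0\end{pmatrix}
\begin{pmatrix}1&t&0&0\\1&0&1&0\\0&1&1&0\\0&0&t&1\end{pmatrix}
=\begin{pmatrix}0&t^2&0&1\\1&0&0&1\\1&0&1&0\\0&1&1&0\end{pmatrix}.$$

The next proposition completes Theorem 1.1.

**Proposition 3.1. (⋆)** *If $r\le3$, then $\mu(\hat S)\in\{1,\infty\}$.*

*Proof sketch.* Only the sets of row types and column types matter, and Lemma 2.1 leaves few possibilities. In each of them, the problem reduces to a smaller one, or is linear, or has a one-parameter family of solutions. ∎

# 4 Supports with a prescribed ambiguity

We store $\Theta(r^2)$ unknowns in the right factor, and let rows of the left factor impose equations on them. The same number of quadratic equations could give only $2^{O(r^2)}$ solutions. We therefore need equations of high degree in which no unknown is read twice, and whose number of solutions does not depend on their nonzero coefficients.

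## 4.1 Programs and layouts

A *program* is a nonempty directed acyclic graph whose vertices are variables. A path is *terminal* if it ends at a sink. It is *complete* if it also starts at a source. The monomial of a path is the product of its vertices.

A polynomial is *admissible* for a program if it is a linear combination of monomials of terminal paths, with a nonzero coefficient for every complete path.

**Definition 4.1 (System of degree $d$).** A *system* consists of a finite set $\mathcal V$ of variables and $|\mathcal V|$ programs whose vertex sets cover $\mathcal V$. It has *degree* $d$ if
$$\dim_{\mathbb C}\ \mathbb C[\mathcal V]\big/(\psi_\Gamma-\gamma_\Gamma)_\Gamma=d$$
for every choice of an admissible polynomial $\psi_\Gamma$ and a constant $\gamma_\Gamma$ for each program $\Gamma$.

**Definition 4.2 (Layout).** An *$(h,q)$-layout* of a system identifies $\mathcal V$ with the edges of a bipartite graph $H\subseteq[h]\times[h]$, equipped with colorings $\alpha,\beta:[h]\to[q]$ of its two sides. Any two distinct variables $(k,j)$ and $(k',j')$ of the same program must satisfy
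$$\alpha(k)\ne\alpha(k'),\qquad \beta(j)\ne\beta(j'),\qquad (k,j')\notin H. \tag{4.1}$$

## 4.2 From programs to supports

**Proposition 4.1.** *Suppose that a system of degree $d\ge1$ has an $(h,q)$-layout. Then there is a pair of supports $\hat S$ with*
$$r=3h+2q^2+3q,\qquad m=h+(q+1)^2,\qquad n\le r+h^2,$$
*such that $\mu(\hat S)=d$. On a nonempty Zariski-open subset of $\Sigma_{\hat S}$, the product has exactly $d$ factorizations.*

*Proof.* **The right support.** There are three kinds of columns:

- *memory columns* $j\in[h]$;
- *hubs* $a\in\{0,\dots,q\}$, where hub 0 is called the *output*;
- *junctions* $(b,a)\in[q]\times\{0,\dots,q\}$.

Each row of $S_R$, that is, each contribution, has one distinguished entry called its *pivot*.

| Contribution | Pivot | Other entries |
|---|---|---|
| store $k\in[h]$ | hub $\alpha(k)$ | memory columns $j$ with $(k,j)\in H$ |
| reader $j\in[h]$ | memory column $j$ | junctions $(\beta(j),a)$, $0\le a\le q$ |
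| link $(b,a)$ | junction $(b,a)$ | hub $a$ |
| one mask per non-output column | that column | none |

We remove scaling by setting all pivots of $Y$ to 1. For a variable $v=(k,j)$, let $\xi_v$ be the entry of $Y$ in store $k$ and memory column $j$. Put $\alpha_v=\alpha(k)$ and $\beta_v=\beta(j)$.

**The left support.** For each contribution that carries no variable, create a row whose type consists of this contribution alone.

For each program $\Gamma$, create one more row. To describe it, add to $\Gamma$ a vertex $o$ with $\alpha_o=0$, and an arc to $o$ from every sink. The type of the row consists of:

- the store and the reader of each variable of $\Gamma$;
- the link $(\beta_v,\alpha_{v'})$ for each arc $v\to v'$;
- the mask of each non-output column that is not a pivot of the preceding contributions.

By (4.1), every non-output column is the pivot of exactly one selected contribution.

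**The equations.** Fix a normalized pair $(X^\circ,Y^\circ)\in\Sigma_{\hat S}$ with product $Z$. In any normalized pair with this product, the rows of singleton type force all entries of $Y$ other than $\xi$ to equal those of $Y^\circ$. These rows of $X$ are also determined.

Consider the row of $X$ attached to $\Gamma$. Denote its entries on the store of $v$, the reader of $v$ and the link of $v\to v'$ by $x_v$, $x'_v$ and $x_{vv'}$. By (4.1), the equations in their pivot columns are
$$x'_v=\ast-x_v\xi_v,\qquad x_{vv'}=\ast-y_{vv'}x'_v,\qquad x_{v'}=\ast-\sum_{v\to v'}y'_{vv'}x_{vv'}.$$
Here each $\ast$ is an entry of $Z$, and $y_{vv'},y'_{vv'}$ are nonzero entries of $Y^\circ$. It follows that
$$x_{v'}=c_{v'}+\sum_{v\to v'}c_{vv'}\,x_v\xi_v,\qquad c_{vv'}\ne0, \tag{4.2}$$
for constants $c_{v'}$ and $c_{vv'}$. At a source $v$, the constant $c_v$ is a nonzero entry of $X^\circ$.

Acyclicity determines all these entries as polynomials in $\xi$. Each masked column then determines the entry on its mask. Only the output column remains. Its equation is
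$$\psi_\Gamma(\xi):=\sum_{v\to o}c_{vo}\,x_v\xi_v=\gamma_\Gamma,\qquad c_{vo}\neq 0,$$
where $\gamma_\Gamma$ is the output entry of this row of $Z$ plus a constant. Expanding (4.2) shows that $\psi_\Gamma$ is admissible for $\Gamma$.

We have obtained a polynomial map $\xi\mapsto(X(\xi),Y(\xi))$ whose image contains $(X^\circ,Y^\circ)$. Its values have the exact supports outside a proper algebraic subset $\mathcal N\subset\mathbb C^{\mathcal V}$. The factorizations of $Z$ correspond bijectively to the solutions of $\psi(\xi)=\gamma$ outside $\mathcal N$. Hence $\mu(\hat S)\le d$.

**Equality.** As $\xi$ varies, the product $X(\xi)Y(\xi)$ changes only in the output entries of the program rows, and it depends only on $\psi(\xi)$. Every fiber of $\psi:\mathbb C^{\mathcal V}\to\mathbb C^{|\mathcal V|}$ has $d$ points counted with multiplicity. In particular, $\psi$ is onto.

The critical values of $\psi$ and the set $\psi(\mathcal N)$ lie in a proper algebraic subset. For generic $\xi$, the fiber through $\xi$ therefore consists of $d$ distinct points outside $\mathcal N$.

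So the arbitrary pair $(X^\circ,Y^\circ)$ is a limit of pairs whose product has exactly $d$ factorizations. The set of such pairs is constructible and dense, hence contains a nonempty Zariski-open set. ∎

## 4.3 A butterfly of sums and products

The equations of high degree come from iterating $(x,y)\mapsto(x+y,xy)$ along a butterfly network, without storing the intermediate values.

Let $s=2^\ell$. For each word $b\in\{0,1\}^\ell$, we define a program $\Gamma_b$ on the variables $u_p$, $p\in\{0,1\}^\ell$. For $\ell=0$, it is a single vertex. For $b=b_1b'$, replace each vertex $u_p$ of $\Gamma_{b'}$ by two vertices $u_{0p},u_{1p}$:

- if $b_1=0$, place them in parallel, so that both inherit the arcs of $u_p$;
- if $b_1=1$, place them in series $u_{0p}\to u_{1p}$, the first inheriting the incoming arcs and the second the outgoing arcs.

Let $|b|$ be the number of ones in $b$. Let $\langle b\rangle$ be the integer with binary digits $b$, most significant first. All complete paths of $\Gamma_b$ have $2^{|b|}$ vertices. Set
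$$D_0=\prod_b2^{|b|}=s^{s/2},\qquad W_b=2\big(2^{|b|}3^s-3^{\langle b\rangle}\big),\qquad W=\sum_bW_b.$$
The numbers $W_b$ are even, and $2\le W_b\le8^s$.

**Lemma 4.1. (⋆)** *The following assertions hold.*

1. *For every nonempty set $U$ of variables, some $\Gamma_b$ has exactly one complete path inside $U$.*
2. *There are $D_0$ distinct assignments of positive even weights to the variables with the following property. Each $\Gamma_b$ has a unique heaviest complete path, this path has weight $W_b$, and the incidence vectors of these $s$ paths are linearly independent.*

*Proof sketch.* Both assertions follow by induction on $\ell$. On weights, one step of the network acts as $(x,y)\mapsto(\max(x,y),x+y)$. This map is two-to-one on a suitable region, and the network has $\ell s/2$ steps. ∎

## 4.4 A system of any given degree

Independent copies of the butterfly give only powers of 2. To reach every integer, we use them to define a curve with many branches at infinity. A last equation then has a pole of one extra order on a prescribed number of branches.

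Fix integers $\ell\ge1$, $\kappa\ge0$ and $K\ge1$. Put $N=\kappa s$ and $D=D_0^\kappa$, and fix $d_0\in[D]$.

**Profiles.** Take $\kappa$ disjoint *blocks* of $s$ variables, each with its own copy of the programs $\Gamma_b$. Number these programs $\Gamma_1,\dots,\Gamma_N$. Let $b(t)$ be the word of $\Gamma_t$, and write $W_t=W_{b(t)}$.

Choosing one assignment from Lemma 4.1 in each block gives $D$ weight vectors $w$. The *profile* of $w$ is its tuple $(\pi_1,\dots,\pi_N)$ of heaviest paths. By linear independence, the profile determines $w$.

Order the variables arbitrarily. Order the complete paths of each program lexicographically, and then order the profiles lexicographically. Let $(\theta_1,\dots,\theta_N)$ be the $d_0$-th smallest profile.

**Comparison programs.** Introduce a second variable $u'$ for each block variable $u$. In every complete path $\pi<\theta_t$ of $\Gamma_t$, put primes on the longest initial segment shared with $\theta_t$. Let $\Gamma_t^<$ be the union of the resulting paths.

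This union has no additional complete path. Indeed, each vertex has a well-defined position, since all complete paths of $\Gamma_t$ have equal length. A complete path of the union runs through all positions and ends at an unprimed vertex. No arc goes from an unprimed vertex to a primed one. Finally, its first unprimed vertex is smaller than the vertex of $\theta_t$ in that position.

**Notation.** We write a path as a product, and a disjoint union as a sum. The instruction $v:=\Gamma$ creates a new variable $v$ and the program $v+\Gamma$. The corresponding equation expresses $v$ as an admissible polynomial for $\Gamma$, plus a constant.

Introduce a variable $z$. A *power of order $M$* is built as follows. Start with $a:=z$. For each binary digit of $M$ after the first, apply the instructions
$$a':=a,\qquad a'':=aa',\qquad a_{\rm new}:=\begin{cases}a''&\text{for the digit }0,\\ za''&\text{for the digit }1.\end{cases}$$
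This uses at most $3\log_2M+1$ new variables. For all admissible coefficients, the last one is a polynomial in $z$ of degree exactly $M$.

**The system.** It consists of:

1. powers $g_b$ of order $W_b$ for all words $b$, and a power $P_{N+1}$ of order $K$;
2. the programs $\Gamma_t+g_{b(t)}$, for $t\in[N]$;
3. the instructions $u':=u$, $\ E_t:=\theta_t$ and $L_t:=\Gamma_t^<$;
4. the instruction $F_{N+1}:=zP_{N+1}$ and, for $t=N,\dots,1$,
$$P_t:=g_{b(t)}P_{t+1},\qquad F_t:=zL_tP_{t+1}+E_tF_{t+1};$$
5. the program $F_1+P_1$.

When $\Gamma_t^<$ is empty, we omit $L_t$ and the path containing it. There are as many programs as variables.

**Proposition 4.2.** *This system has degree $D(K+\kappa W)+d_0$.*

*Proof.* Fix arbitrary admissible polynomials and constants. Eliminate all variables created by instructions, which leaves $z$ and the $N$ block variables $u$. Let $\mathcal A$ be the quotient of $\mathbb C[z,u]$ by the equations of item 2. Item 5 becomes an equation $\Phi=0$, and we must compute $\dim\mathcal A/(\Phi)$.

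**Step 1: $\mathcal A$ is generated by $D$ elements over $\mathbb C[z]$.** In equation $t$ of item 2, the part of highest degree in $u$ is a combination of all complete paths of $\Gamma_t$, with nonzero constant coefficients.

These $N$ forms have no common zero other than the origin. To see this, apply Lemma 4.1(1) to the support of a nonzero block of coordinates. One of the forms then has exactly one nonzero term.

By Bézout's theorem, the quotient of $\mathbb C[u]$ by these forms has dimension equal to the product of their degrees, which is $D$. By induction on the degree in $u$, a monomial basis of this quotient generates $\mathcal A$ over $\mathbb C[z]$.

**Step 2: there are $D$ branches.** Let $\mathbb K=\mathbb C((1/z))$. The degree of an element of $\mathbb K$ is its largest exponent of $z$, with $\deg0=-\infty$.

Take one of the $D$ weight vectors $w$, with profile $(\pi_t)$. Substitute $u=z^{w_u}\tilde u$ for each block variable, and divide equation $t$ by $z^{W_t}$. The result is polynomial in $\tilde u$ and $1/z$. At $1/z=0$, it reads
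$$c_t\prod_{u\in\pi_t}\tilde u+c'_t=0,\qquad c_tc'_t\ne0.$$
The exponent vectors are linearly independent. So this binomial system has a solution in $(\mathbb C^*)^N$, and its Jacobian is invertible there. The implicit function theorem lifts it to a solution in $\mathbb K^N$ with $\deg u=w_u$ for all $u$. We call this solution a *branch*.

The $D$ branches are distinct, so evaluation at them maps $\mathcal A\otimes_{\mathbb C[z]}\mathbb K$ onto $\mathbb K^D$. Together with Step 1, this shows that $\mathcal A$ is free of rank $D$ over $\mathbb C[z]$, and that the evaluation is an isomorphism.

**Step 3: degrees on a branch.** Fix a branch with profile $(\pi_t)$. On it, $u'$ and $u$ have the same positive even degree. Every terminal path of $\Gamma_t$ other than $\pi_t$ has weight at most $W_t-2$. Therefore:

- $\deg E_t=W_t$ if $\pi_t=\theta_t$, and $\deg E_t\le W_t-2$ otherwise;
- $\deg L_t=W_t$ if $\pi_t<\theta_t$, and $\deg L_t\le W_t-2$ otherwise.

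Also $\deg P_t=K_t$, where $K_t=K+W_t+\dots+W_N$ and $K_{N+1}=K$. We claim that
$$\begin{cases}\deg F_t=K_t+1&\text{if }(\pi_t,\dots,\pi_N)\le(\theta_t,\dots,\theta_N),\\ \deg F_t\le K_t-1&\text{otherwise.}\end{cases}\tag{4.3}$$
This holds for $t=N+1$. For $t\le N$, the variable $F_t$ is a linear combination of
$$zL_tP_{t+1},\quad E_tF_{t+1},\quad L_tP_{t+1},\quad P_{t+1},\quad F_{t+1},\quad 1,$$
in which the first two terms have nonzero coefficients (terms containing an omitted $L_t$ are absent). The last three terms always have degree at most $K_t-1$. There are three cases.

- If $\pi_t<\theta_t$, the first term has degree $K_t+1$, and all the others have smaller degree.
- If $\pi_t>\theta_t$, every term has degree at most $K_t-1$.
- If $\pi_t=\theta_t$, the second term has degree $W_t+\deg F_{t+1}$, and all the others have degree at most $K_t-1$.

This proves (4.3) by descending induction.

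Now $\Phi=cF_1+c'P_1-\gamma$ with $cc'\ne0$. It therefore has degree $K_1+1$ on exactly $d_0$ branches, and degree $K_1$ on all the others.

**Step 4: counting.** Multiplication by $\Phi$ is an endomorphism of the free $\mathbb C[z]$-module $\mathcal A$. By Step 2, its determinant is the product of the values of $\Phi$ on the branches. By Step 3, this determinant is a nonzero polynomial of degree $DK_1+d_0$. By the Smith normal form, that degree is the dimension of the cokernel $\mathcal A/(\Phi)$. Finally, $K_1=K+\kappa W$. ∎

## 4.5 Packing the variables

The graph below is a bipartite form of the code-based construction of Alon, Moitra and Sudakov [10]. We only add a random coloring.

**Lemma 4.2. (⋆)** *Let $\ell\ge1$, $s=2^\ell$ and $h=s^{24}$. There are a graph $H\subseteq[h]\times[h]$, colorings of its sides with $2s^2$ colors, and at least $h^2/(4s)$ disjoint sets of $s$ edges, such that (4.1) holds within each set.*

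*Proof sketch.* Vertices are words, and two words are adjacent when they agree in few positions. Exchanging their letters along the codewords of a binary code produces an induced matching. ∎

*Proof of the upper bound in Theorem 1.2.* Let $s$ and $h$ be as in Lemma 4.2. We show that every $d$ with $2\le d\le s^{h^2/8}$ is achieved with $r\le214h$.

**Parameters.** Let $\kappa\ge0$ be the largest integer such that $d>D_0^\kappa(\kappa W+1)$. Since $D_0^\kappa<d$, we have $\kappa\le h^2/(4s)$. With $D=D_0^\kappa$, write
$$d=D(K+\kappa W)+d_0,\qquad 1\le d_0\le D.$$
The choice of $\kappa$ gives $1\le K\le D_0(\kappa+2)W$. Hence $\log_2K\le s^2+(\kappa+1)+4s\le h^2$.

By Proposition 4.2, the system with these parameters has degree $d$.

**Layout.** Place the $\kappa$ blocks of variables $u$ on $\kappa$ of the edge sets of Lemma 4.2, and delete all other edges. Do the same for the variables $u'$ in a second copy of the graph.

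Call the remaining variables *auxiliary*. Their number is at most
$$s(9s+1)+(3\log_2K+1)+4N+2\le9h^2.$$
We split them into 23 classes, so that no program contains two variables of one class. One class is $\{z\}$, and another consists of the $g_b$. Every other auxiliary variable occurs in at most four programs, each with at most six auxiliary variables. Greedy coloring therefore needs at most 21 further classes.

Place each class on distinct edges of its own bipartite graph, with $3h$ vertices per side and a single color. Take the disjoint union of all 25 graphs, with disjoint sets of colors. This is a $(71h,\,4s^2+23)$-layout.

**Conclusion.** Since $4s^2+23\le10s^2$, Proposition 4.1 gives ambiguity $d$ with
$$r\le213h+500s^4\le214h.$$
It also gives $m\le r$, $n=O(r^2)$ and the assertion about almost every pair.

Given $d\ge3$, choose the least $\ell\ge1$ such that $d\le s^{h^2/8}=h^{h^2/192}$. Consecutive values of $h$ differ by the constant factor $2^{24}$. Hence $h^2\log h=O(\log d)$, and so $r=O\big(\sqrt{\log d/\log\log d}\big)$. ∎

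# 5 Conclusion

## 5.1 Open questions

1. Does $\rho(d)\big/\sqrt{\log d/\log\log d}$ converge? We have not optimized the constants.
2. What is the largest finite ambiguity for $r=4$?
3. Does Theorem 1.2 hold when only real, or only positive, factors are counted?

## 5.2 Synthesis

Exact supports can guarantee a list of at most $d$ factorizations, with $d$ attained, for every positive integer $d$. Global identifiability is the case $d=1$, and it is the only finite case up to three contributions.

Up to a constant factor, the required inner dimension depends only on the size of $d$, and not on its arithmetic. For large $r$, the largest finite ambiguities are attained only at products of rank less than $r$, since a product of rank $r$ has at most $2^{r^2}$ factorizations when $\mu$ is finite.

# Appendix A: Proofs

## A.1 Proof for Section 3 (Results for small inner dimension)

*Proof of Proposition 3.1.* We write types without braces, such as $12$ for $\{1,2\}$. Call a contribution *determined* if, for every $Z$, it is the same in all factorizations of $Z$. We use four facts.

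- **(a)** Deleting a determined contribution does not change $\mu$, since we can subtract it from $Z$.
- **(b)** Deleting a row or column whose type is empty or repeated does not change $\mu$. Indeed, factorizations for the smaller supports extend by duplication. Conversely, if the smaller supports have finite ambiguity, Lemma 2.1 shows that a deleted row of $X$ is determined by $Z$ and $Y$, and likewise for columns.
- **(c)** If one row of the rectangle $k$ meets no other rectangle, then $Z$ determines $Y_{k\bullet}$ up to scale. Such a column likewise determines $X_{\bullet k}$ up to scale. If both exist, contribution $k$ is determined.
- **(d)** If, for every $k$, either $X_{\bullet k}$ or $Y_{k\bullet}$ is determined up to scale, then $\mu\in\{1,\infty\}$. Indeed, the remaining equations are linear, and exactness of the supports is an open condition.

The case $r=1$ is immediate. Let $r=2$ and $\mu<\infty$. If the rectangles are disjoint, then $\mu=1$. Otherwise $12$ is both a row type and a column type. Lemma 2.1 gives a singleton row type and a singleton column type. If these are equal, (c) and (a) give $\mu=1$. If they differ, (c) and (d) do.

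Now let $r=3$, and suppose that $1<\mu<\infty$. By (a), no contribution is determined. By (b), we may assume that types are nonempty and not repeated.

**Step 1: the sets $I_k$ are distinct, and so are the sets $J_k$.** Suppose that $I_1=I_2$. Lemma 2.1 gives $J_1\cap J_2=\emptyset$. Rectangles 1 and 2 both meet rectangle 3, since their contributions are not determined. So row type $123$ and column types $13,23$ occur.

Suppose first that row type $12$ occurs. By (c), the rows $Y_{1\bullet}$ and $Y_{2\bullet}$ are determined up to scale, and column types $1,2$ are absent. Lemma 2.1, applied to row type $123$, then forces column type $3$. This contradicts (d).

Suppose next that row type $12$ is absent, so that $I_1\subseteq I_3$. Lemma 2.1, applied to column type $13$, forces row type $3$. Column type $3$ is then absent by (c), so $J_3\subseteq J_1\cup J_2$. The contributions
$$C_k=\mathbf 1_{I_1}(\mathbf 1_{J_k}-t\mathbf 1_{J_k\cap J_3})^\top\quad(k=1,2),\qquad C_3=(\mathbf 1_{I_3}+t\mathbf 1_{I_1})\mathbf 1_{J_3}^\top$$
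have a sum independent of $t$, which contradicts $\mu<\infty$. The claim for the $J_k$ follows by transposition.

**Step 2: singleton types cannot occur among both rows and columns.** Otherwise they differ by (c). Say that row type $1$ and column type $3$ occur.

Row type $1$ and the inequality $I_2\ne I_3$ imply that every $X$ has rank 3. Likewise every $Y$ has rank 3. So all pairs with product $XY$ have the form $(XG,G^{-1}Y)$. The two singleton types force $G$ to be lower triangular. After removing scaling,
$$G=\begin{pmatrix}1&0&0\\u&1&0\\w&v&1\end{pmatrix},\qquad G^{-1}=\begin{pmatrix}1&0&0\\-u&1&0\\uv-w&-v&1\end{pmatrix}.$$

Each of the row types $2,3,13$ and column types $1,2,13$ forces $u=0$ or $v=0$. If one of them occurs, all the support equations become linear, and $\mu\in\{1,\infty\}$.

Otherwise only row type $23$ and column type $12$ can impose equations, and they impose one each. At most two equations in three unknowns have a solution set of positive dimension at $G=I_3$. Hence $\mu=\infty$.

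**Step 3: the remaining cases.** By transposition, assume that there is no singleton row type. Column type $123$ is then absent, by Lemma 2.1. By Step 1, at least two of the row types $12,13,23$ occur. Say that $12$ and $13$ do.

If both two-element row types containing $k$ occur, then column type $k$ is absent. Otherwise $X_{\bullet k}$ would be determined up to scale, and each column of rectangle $k$ would contain an entry covered by no other rectangle. Contribution $k$ would then be determined. In particular, column type $1$ is absent.

Suppose that row type $23$ occurs. Then no singleton column type occurs, and row type $123$ is absent by Lemma 2.1. Up to reordering, the rectangles are $\{i,i+1\}^2$ for $i\in\mathbb Z/3$, possibly with one column deleted. On the $i$-th rectangle, put
$$\begin{pmatrix}t_i&1\\1&1/t_i\end{pmatrix},\qquad t_{i+1}=1-1/t_i.$$
The map $t\mapsto1-1/t$ has order 3. We thus get infinitely many factorizations of the all-ones matrix, also after deleting a column.

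Suppose finally that row type $23$ is absent. On the rows of types $12,13,123$, in this order, take
$$X_{\bullet2}=(1,0,1)^\top,\qquad X_{\bullet3}=(0,1,1)^\top,\qquad X_{\bullet1}=tX_{\bullet2}+X_{\bullet3}.$$
Take $(1,-t,0)^\top$ and $(1/t,0,-1/t)^\top$ as the columns of $Y$ of types $12$ and $13$. Their images under $X$ are $X_{\bullet3}$ and $X_{\bullet2}$. The other columns of $Y$ do not involve contribution 1, and we keep them fixed.

Delete any row or column whose type is absent. At least one of the column types $12,13$ is present, since $J_1\ne\emptyset$. So the contributions vary with $t$ while the product is constant. This last contradiction ends the proof. ∎

## A.2 Proofs for Section 4 (Supports with a prescribed ambiguity)

*Proof of Lemma 4.1.* **Assertion 1.** We use induction on $\ell$, the case $\ell=0$ being clear.

If $U$ contains some pair $\{u_{0p},u_{1p}\}$, take $b_1=1$, and let $U'$ consist of the $u_p$ for which $U$ contains both members of the pair. Otherwise take $b_1=0$, and let $U'$ consist of the $u_p$ for which $U$ contains one member.

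In both cases $U'$ is nonempty. For every $b'$, the complete paths of $\Gamma_{b_1b'}$ inside $U$ correspond bijectively to those of $\Gamma_{b'}$ inside $U'$. The induction hypothesis applies.

**Assertion 2.** We first prove a version for lightest paths. For every integer $\lambda\ge1$, there are $s^{s/2}$ integer weight vectors $\delta$, with entries in $[\lambda,\lambda3^{s-1}]$, such that:

- each $\Gamma_b$ has a unique lightest complete path, of weight $\lambda3^{\langle b\rangle}$;
- the incidence vectors of these paths are linearly independent.

For $\ell=0$, take $\delta=\lambda$. For $\ell\ge1$, take vectors $\sigma$ and $\tau$ given by the induction hypothesis, with parameters $\lambda$ and $\lambda3^{s/2}$ respectively. Then $\tau_p\ge3\sigma_p$ for all $p$. Choose
$$\{\delta_{0p},\delta_{1p}\}=\{\sigma_p,\ \tau_p-\sigma_p\},$$
in either order for each $p$. These weights lie in the required interval. The pair has strict minimum $\sigma_p$ and sum $\tau_p$.

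It follows that $\Gamma_{0b'}$ inherits a unique lightest path from $\sigma$, and $\Gamma_{1b'}$ inherits one from $\tau$, with the required weights.

The linear forms of these paths are obtained from two independent families, in disjoint coordinates, by an invertible substitution. This substitution sends each pair of coordinates to its selected coordinate and its sum. So the forms are independent.

The vector $\delta$ determines $\sigma$, $\tau$ and the chosen orders. The number of vectors obtained is therefore $\big((s/2)^{s/4}\big)^2\,2^{s/2}=s^{s/2}$.

Finally, take $\lambda=1$ and $w_p=2(3^s-\delta_p)$. All complete paths of $\Gamma_b$ have $2^{|b|}$ vertices. So the lightest path for $\delta$ is the heaviest for $w$, and it has weight $W_b$. ∎

*Proof of Lemma 4.2.* Identify each side with the set $[8]^{8\ell}$, which has $h$ elements. Join $x$ to $y$ if they agree in fewer than $2\ell$ positions. Two random words agree in $\ell$ positions on average. By Markov's inequality, there are at least $h^2/2$ edges.

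A binary Hamming ball of radius $2\ell$ in length $8\ell$ has fewer than $2^{7\ell}$ elements. The greedy Gilbert–Varshamov construction thus gives a binary linear code of length $8\ell$, dimension $\ell$ and minimum distance at least $2\ell$.

A codeword $c$ acts on an edge $(x,y)$ by exchanging $x_i$ and $y_i$ wherever $c_i=1$. The result $(x^c,y^c)$ is again an edge. For $c\ne c'$, the words $x^c$ and $y^{c'}$ agree wherever $c$ and $c'$ differ, so they are not adjacent. In particular, $x^c\ne x^{c'}$ and $y^c\ne y^{c'}$. Every orbit is therefore an induced matching with $s$ edges, and there are at least $h^2/(2s)$ orbits.

Color all vertices independently and uniformly with $2s^2$ colors. A given orbit repeats a color on one of its sides with probability at most $2\binom s2/(2s^2)<1/2$. For some coloring, at least half of the orbits therefore satisfy (4.1). ∎

# References

[1] L. Zheng. *Identifiability in matrix sparse factorization.* Internship report, 2020.

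[2] L. Zheng, E. Riccietti, R. Gribonval. Identifiability in two-layer sparse matrix factorization. arXiv:2110.01235, 2021.

[3] L. Zheng, E. Riccietti, R. Gribonval. Efficient identification of butterfly sparse matrix factorizations. *SIAM J. Math. Data Sci.*, 2023. arXiv:2110.01230.

[4] Q.-T. Le, E. Riccietti, R. Gribonval. Spurious valleys, NP-hardness, and tractability of sparse matrix factorization with fixed support. *SIAM J. Matrix Anal. Appl.*, 2023. arXiv:2112.00386.

[5] F. J. Király, L. Theran, R. Tomioka. The algebraic combinatorial approach for low-rank matrix completion. *J. Mach. Learn. Res.*, 2015. arXiv:1211.4116.

[6] C. Borcea, I. Streinu. The number of embeddings of minimally rigid graphs. *Discrete Comput. Geom.*, 2004.

[7] T. Kahle, K. Kubjas, M. Kummer, Z. Rosen. The geometry of rank-one tensor completion. *SIAM J. Appl. Algebra Geom.*, 2017. arXiv:1605.01678.

[8] L. G. Valiant. Completeness classes in algebra. *Proc. STOC*, 1979.

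[9] B. Huber, B. Sturmfels. A polyhedral method for solving sparse polynomial systems. *Math. Comp.*, 1995.

[10] N. Alon, A. Moitra, B. Sudakov. Nearly complete graphs decomposable into large induced matchings and their applications. *J. Eur. Math. Soc.*, 2013.

[11] J. Heintz. Definability and fast quantifier elimination in algebraically closed fields. *Theoret. Comput. Sci.*, 1983.
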